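# Second-Order Guarantees for Multi-Channel Advertising Campaigns Optimization with Interdependencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sub-campaigns of an Internet advertising campaign influence one another, and their response to bids and budgets must be learned from logs. The IDIL algorithm of Nuara et al. fits a Gaussian Process (GP) to each of $N$ sub-campaigns and optimizes the fitted model. Its published error bound has a term of order $N\sigma$, where $\sigma$ bounds the posterior standard deviation. We prove a second-order guarantee for the same algorithm. We assume a correct acyclic interdependence graph, independent well-specified GP priors that are smooth in the influence index, and a prior density of bounded variation for the value of an impression. The logs may be adaptive, and no gap or concavity condition is needed.

Consider the event that $\tau$ days of data shrink the prior uncertainty on pairs of values and on slopes by a factor $\varepsilon$. On this event, for bounded degree, depth and prior parameters, the expected revenue loss is $O(N\varepsilon^2+N/\tau)$. The expected absolute error on the optimal revenue obeys the same bound plus $O(\sqrt N\sigma+\sqrt{N/\tau})$. We also give bounds for arbitrary acyclic graphs, in expectation and with high probability. On every such graph, an instance with linear influence matches the GP terms of the expectation bounds. For Matérn kernels of smoothness $\nu>2$ on a cube, $\varepsilon^2=O(\sigma^{2-2/\nu}\ln(1/\sigma))$.

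## KEYWORDS

Internet Advertising, Gaussian Process Networks, Bid/Budget Optimization

## 1 INTRODUCTION

An advertiser running search, social and display ads has to divide a daily budget among many sub-campaigns and choose a bid for each. These decisions interact, because impressions bought on one channel create demand on another. An automatic optimizer learns the interactions from past data, and returns an allocation together with a revenue forecast. Two errors then matter: the revenue lost by the allocation, and the distance between the forecast and the best achievable revenue. Campaigns are large and logs are short, so both the number $N$ of sub-campaigns and the number $\tau$ of days are important.

Nuara et al. [11] model the interactions with a Directed Acyclic Graph (DAG) of GPs and propose the IDIL algorithm. Their main result, Theorem 5.2, bounds the forecast error from one side by $N(\sigma+\tau^{-1/2})$, up to scale and logarithmic factors. It does not bound the revenue loss. Moreover, as we show in Section 5, the printed inequality is not valid for every GP. A direct repair would add up the uniform errors of the sub-campaigns, and would again be linear in $N$ and of first order in the uncertainty. We show that the algorithm does substantially better.

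*Related work.* Nuara et al. [12] give regret bounds for online bid/budget optimization without interdependence. Yang et al. [19] study budget exploration, also without interdependence, assuming that the loss is locally quadratic.

Networks of GPs were studied by Astudillo and Frazier [2]. Regret bounds for them are due to Sussex et al. [16] and, without noise, to Li and Scarlett [10]. Zhang and Lu [20] recently obtained a Bayesian bound. These analyses propagate confidence widths along the graph, so they are of first order in the posterior standard deviation. With noisy observations, such bounds do not decay faster than $\tau^{-1/2}$ per day. The same is true of the frequentist bounds for the maximizer of a single posterior mean [8, 17].

Faster rates are possible on average because random objectives have few near-ties, a principle familiar from smoothed analysis [3]. Komiyama et al. [9] obtain Bayesian simple regret of order $1/\tau$ for a fixed number of Bernoulli arms, using a dedicated sampling rule. Scarlett [15], Iwazaki [7] and Zheng [21] use the geometry of a single GP near its maximum to bound cumulative regret. The work closest to ours in spirit is that of Ota [13], who bounds the expected squared canonical diameter of the near-maximizers of a GP by the tolerance times the expected supremum, up to a constant. The revenue of an interdependent campaign is in general not a GP, so that result does not apply to it directly.

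*Original contributions.* Under the Bayesian assumptions of Section 2, with the correct graph, and on the event that the data are accurate in the sense of Definition 1, we prove the following.

- The expected revenue loss of IDIL is quadratic in the relative uncertainty $\varepsilon$, plus a term of order $1/\tau$. This holds for every DAG, every compact set of allocations and every adaptive logging policy. To our knowledge, it is the first second-order guarantee for networks of GPs.
- The forecast error is bounded on both sides. For bounded degree, depth and prior parameters, its first-order term is $\sqrt N\sigma$ in place of $N\sigma$.
- On every DAG, an instance with linear influence matches the GP terms of both expectation bounds up to absolute constants.
- For such bounded campaigns, with a Matérn kernel of smoothness $\nu>2$ on a cube and logs that cover the cube, the expected loss is $O(N\tau^{-(2\nu-2)/(2\nu+3)}\ln\tau)$. This is faster than $\tau^{-1/2}$ when $\nu>7/2$.

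The proof compares the posterior error with a small rotation of the prior. Gaussian rotations are classical [6, 14] and also appear in [13]. The new step is a comparison that holds conditionally on adaptive data, passes through the nonlinear network, and costs only one factor of $N$.

## 2 INTERNET ADVERTISING CAMPAIGN

A campaign consists of sub-campaigns $C_1,\dots,C_N$. The bid/budget pair $a_j=(x_j,y_j)$ of $C_j$ lies in a compact set $A_j\subset\mathbb R^2$. The interdependence graph has adjacency matrix $D=(d_{ij})\in\{0,1\}^{N\times N}$, with $d_{ij}=0$ for $i\ge j$. The expected number of impressions of $C_j$ is $n_j(a_j,u)$, where $u\in\mathbb R$ is its influence index. Its click-through rate is $w_j\in[0,1]$ and its value per click is $v_j\in[0,\bar v]$. An impression is therefore worth $\theta_j:=v_jw_j$.

A function on $A_j\times\mathbb R$ is *regular* if it and its first two derivatives in $u$ are continuous, and these derivatives are bounded. We write $\|\cdot\|_\infty$ for the supremum norm of a function and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

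**Assumption 1 (impressions).** We have $n_j=b_j+g_j$, with $b_j$ deterministic and regular. The $g_j$ are independent centered Gaussian elements of separable Banach spaces of regular functions, normed by $\|h\|_\infty+\|\partial_uh\|_\infty+\|\partial_u^2h\|_\infty$.

**Assumption 2 (logs).** For each day $t\le\tau$ and each $j$, the dataset $Z$ records the input $(a_{j,t},u_{j,t})$ and the value $n_j(a_{j,t},u_{j,t})$ plus independent centered Gaussian noise of known positive variance. The inputs of day $t$ are arbitrary functions of earlier records and of independent randomization.

For example, $u_{j,t}$ may be computed from the impressions recorded upstream in the previous days, while a bandit algorithm chooses the bids and budgets.

**Assumption 3 (rates).** The dataset also records the daily ratios clicks/impressions and value/clicks. Given $(v_j,w_j)$, the $2\tau$ ratios of $C_j$ are independent. They lie in $[0,1]$ and $[0,\bar v]$ and have means $w_j$ and $v_j$, respectively. The collections consisting of $(v_j,w_j)$ and its ratios are independent across $j$. They are also independent of $n$, of the impression noise and of the policy's randomization. Each $\theta_j$ has a density on $\mathbb R$ of total variation at most $\rho$.

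The proof in [11] also uses exact GP posteriors and independent bounded ratios. The smoothness, the independence across sub-campaigns and data sources, and the density are additional. After Theorem 5.2 we state what remains true without the density.

## 3 OPTIMIZATION PROBLEM

Let $\mathcal A\subseteq\prod_jA_j$ be a nonempty compact set of allocations, such as those with $\sum_jy_j\le Y$ and budgets on a grid. A *model* is a tuple $f=(f_1,\dots,f_N)$ of regular functions. As in [11], a stationary allocation is evaluated at the steady state of the expected impressions:

$$z_j(a;f):=\Big(a_j,\ \sum_id_{ij}\,m_i(a;f)\Big),\qquad m_j(a;f):=f_j(z_j(a;f)).$$

For weights $\vartheta\in\mathbb R^N$, the revenue and its optimum are

$$R(a;f,\vartheta):=\sum_j\vartheta_j\,m_j(a;f),\qquad F(f,\vartheta):=\max_{a\in\mathcal A}R(a;f,\vartheta).$$

Put $\ell_j(f):=\|\partial_uf_j\|_\infty$ and $\kappa_j(f):=\|\partial_u^2f_j\|_\infty$. The scales of the prior are $s_0:=\max_j\mathbb E\|g_j\|_\infty$ and $s_1:=\max_j\mathbb E\|\partial_ug_j\|_\infty$. For a moment order $p\ge2$, define

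$$L_j:=\|\ell_j(n)\|_{2p},\qquad H_j:=\|\kappa_j(n)\|_p,\qquad M_j:=\big\|\max_a|m_j(a;n)|\big\|_p.$$

These are finite, because norms of Gaussian elements have all moments. The graph enters through

$$\bar\Lambda_j:=\bar v+\sum_kd_{jk}L_k\bar\Lambda_k,\qquad P_j:=\sum_id_{ij}(1+L_iP_i).$$

The number $\bar\Lambda_j$ measures the direct and indirect value of an impression of $C_j$. The number $P_j$ measures how upstream errors accumulate in the influence index of $C_j$. Finally, let

$$W:=\sum_j\bar\Lambda_j\big(s_0+s_0s_1P_j+s_0^2H_jP_j^2\big),\qquad V:=\Big(\sum_j\bar\Lambda_j^2\Big)^{1/2}.$$

All these constants are nondecreasing in $p$.

Suppose that in-degrees and out-degrees are at most $d$, the longest path has length $\Gamma$, and $L_j\le L$. Then $\bar\Lambda_j\le\bar v\sum_{k\le\Gamma}(dL)^k$ and $P_j\le d\sum_{k<\Gamma}(dL)^k$. We call a family of campaigns *bounded* if $d,\Gamma,\bar v,\rho$ and the means of $\|n_j\|_\infty,\ell_j(n),\kappa_j(n)$ are bounded independently of $N$. For such a family and fixed $p$, we have $W=O(N)$, $V=O(\sqrt N)$ and $M_j=O(1)$.

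## 4 THE IDIL ALGORITHM

IDIL first estimates the graph and the lag of the influence index. We do not analyse this phase and take its output to be correct. When the output is learned, our upper bounds hold on the event that it is correct.

IDIL then computes the GP posterior means $\hat n_j$ and the averages $\hat v_j,\hat w_j$ of the daily ratios. It sets $\hat\theta_j:=\hat v_j\hat w_j$ and returns

$$\hat a\in\arg\max_{a\in\mathcal A}R(a;\hat n,\hat\theta).$$

Let $\mathcal F$ be the σ-field generated by $Z$, the rates and the policy's randomization. Under Assumption 2 the likelihood factorizes over the sub-campaigns. Hence, given $\mathcal F$, the errors $e_j:=n_j-\hat n_j$ are independent centered GPs with the usual posterior covariances.

We need accuracy only at the inputs that the fitted model can reach. Write $S_j(f):=\{z_j(a;f):a\in\mathcal A\}$.

**Definition 1.** *The dataset is $(\varepsilon,\sigma)$-accurate if, for all $j$, all $z,z'\in S_j(\hat n)$ and all $\alpha,\beta\in\mathbb R$:*

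1. *the posterior variance of $n_j(z)$ is at most $\sigma^2$;*
2. *the posterior variance of $\alpha n_j(z)+\beta n_j(z')$ is at most $\varepsilon^2$ times its prior variance;*
3. *$\mathbb E\big[\sup_{S_j(\hat n)}|\partial_ue_j|\ \big|\ \mathcal F\big]\le\varepsilon s_1$.*

These conditions depend only on the prior and the observed data. For standard kernels, Theorem 5.3 derives them from a bound on the largest posterior standard deviation.

## 5 THEORETICAL PROPERTIES OF THE IDIL ALGORITHM

**Definition 2.** *The total error and the revenue loss are, respectively,*

$$E_\tau:=F(n,\theta)-F(\hat n,\hat\theta),\qquad\mathcal L_\tau:=F(n,\theta)-R(\hat a;n,\theta).$$

The first is the quantity studied in [11]. Theorem 5.2 of that paper states that, with probability at least $1-\delta$,

$$E_\tau\le2N\bar v\sqrt{\tfrac1{2\tau}\ln\tfrac{6N}\delta}\Big(\hat n^{\max}+\hat\sigma\sqrt{2\ln\tfrac{3N}\delta}\Big)+N\bar v\,\hat\sigma\sqrt{2\ln\tfrac{3N}{2\delta}},$$

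where $\hat n^{\max}$ and $\hat\sigma$ are the largest posterior mean and standard deviation.

This inequality cannot hold for every prior. Take $N=1$, unit rates observed exactly, and $\tau$ bids with independent standard Gaussian values. Observe each bid once with unit noise. Then $\hat\sigma=2^{-1/2}$ and the posterior means are independent $\mathcal N(0,1/2)$. Thus $E_\tau/\sqrt{2\ln\tau}\to1-2^{-1/2}$ in probability, while the right-hand side converges to a constant. The gap in the proof is that a pointwise Gaussian tail bound is applied at the optimum, which depends on $n$. In our bounds, $s_0$ accounts for this effect.

We first establish what no algorithm can achieve.

**Theorem 5.1.** *For every DAG, every $L\ge0$ and $\bar v>0$, there is an instance satisfying Assumptions 1–3, with $L_j=L$, $s_1=H_j=0$ and $\hat\theta=\theta$, such that the following hold for all $\tau\ge6$.*

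*(a) Under any logging policy, any allocation computed from the data has expected loss $\gtrsim W/\tau$. Any estimate of $F(n,\theta)$ has expected absolute error $\gtrsim V/\sqrt\tau$.*

*(b) Under a suitable logging policy, the dataset is always $(\varepsilon,\sigma)$-accurate with $\varepsilon^2=\sigma^2=1/(1+\lfloor\tau/2\rfloor)$. For this policy, IDIL has $\mathbb E\mathcal L_\tau\gtrsim W\varepsilon^2$ and $\mathbb E|E_\tau|\gtrsim W\varepsilon^2+V\sigma$.*

PROOF. Fix the budgets and allow each sub-campaign two bids, labelled $0$ and $1$. Let $n_j(x,y,u)=Lu+g_j(x)$, with independent standard Gaussian $g_j(0),g_j(1)$ and unit noise. Let $w_j=1$, let $v_j$ be uniform on $[\bar v/2,\bar v]$, and let the ratios be noiseless. Then $s_0=2/\sqrt\pi$, $W=s_0\sum_j\bar\Lambda_j$, and

$$R(a;n,\theta)=\sum_j\lambda_jg_j(x_j),\qquad\lambda_j:=\theta_j+L\sum_kd_{jk}\lambda_k\ge\bar\Lambda_j/2.$$

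Reveal $\theta$ and $\tau$ noisy observations of every $g_j(x)$. This suffices to simulate any logging policy. The posterior means are then independent $\mathcal N(0,\tau/(\tau+1))$. The maximum of two independent $\mathcal N(0,s^2)$ variables has mean $s/\sqrt\pi$. Hence the best possible rule loses

$$\frac1{\sqrt\pi}\Big(1-\sqrt{\tfrac\tau{\tau+1}}\Big)\sum_j\mathbb E\lambda_j\gtrsim\frac W\tau.$$

Next, write

$$F(n,\theta)=\tfrac12\sum_j\lambda_j\big(g_j(0)+g_j(1)\big)+\tfrac12\sum_j\lambda_j|g_j(0)-g_j(1)|.$$

Given the revealed data, the two terms are independent. The first is Gaussian with variance $\sum_j\lambda_j^2/(2\tau+2)$. Conditioning also on the second term proves the rest of (a).

For (b), alternate the two bids. The posterior covariance of $(g_j(0),g_j(1))$ is at most $\varepsilon^2I$, and $\partial_ue_j=0$, so the dataset is accurate. The revenue is linear in $g$, so $\mathbb EE_\tau=\mathbb E\mathcal L_\tau$. Both lower bounds now follow from (a). □

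Our main result gives the corresponding upper bounds for general nonlinear campaigns.

**Theorem 5.2.** *Let Assumptions 1–3 hold and let IDIL use the correct graph. Fix $\varepsilon\in(0,1/2]$ and $\sigma>0$, and let $G$ be the event that the dataset is $(\varepsilon,\sigma)$-accurate. Put*

$$B_\tau:=W\varepsilon^2+\frac{\rho\bar v^2}\tau\sum_jM_j,\qquad U_\tau:=V\sigma+\bar v\Big(\frac1\tau\sum_jM_j^2\Big)^{1/2}.$$

*(a) With the constants taken at $p=2$,*

$$\mathbb E[\mathcal L_\tau\mathbf 1_G]\lesssim B_\tau,\qquad\mathbb E[|E_\tau|\mathbf 1_G]\lesssim B_\tau+U_\tau.$$

*(b) Let $\delta\in(0,1)$ and take the constants at $p=2+\ln(1/\delta)$. With probability at least $1-\delta$,*

$$\mathbf 1_G\max\{\mathcal L_\tau,|E_\tau|\}\lesssim p\Big(B_\tau+U_\tau+\min\big\{s_0V\varepsilon,\ W\varepsilon^2/\delta\big\}\Big).$$

Probabilities and expectations are over both the prior and the data. If $\hat\theta=\theta$, the terms containing $M_j$ can be dropped. Theorem 5.1 then shows that both bounds in (a) are attained, up to absolute constants, on every DAG.

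If the rates are arbitrary fixed numbers with no density, the theorem holds with each term containing $M_j$ replaced by $\bar v\sum_jM_j/\sqrt\tau$. This is the order of the corresponding term in [11]. Both variants are justified in Step 5.

PROOF. We use three standard results. In the first two, $X$ and $X'$ are centered continuous Gaussian processes on a compact metric space, and $\phi$ is a deterministic continuous function. Throughout, $q\ge2$.

- **(T1)** *Sudakov–Fernique* [1, Theorem 2.2.3]. If $\mathbb E(X_a-X_b)^2\le\mathbb E(X'_a-X'_b)^2$ for all $a,b$, then $\mathbb E\sup(\phi+X)\le\mathbb E\sup(\phi+X')$.
- **(T2)** *Gaussian concentration* [5]. We have $\|\sup(\phi+X)-\mathbb E\sup(\phi+X)\|_q\lesssim\sqrt q\sup_a\|X_a\|_2$. In particular, $\|\sup|X|\|_q\lesssim\sqrt q\,\mathbb E\sup|X|$.
- **(T3)** *Moment form of the Efron–Stein inequality* [4]. Let $Y$ be a function of independent uniform signs, and let $Y^{(j)}$ be its value when sign $j$ is flipped. Then $\|Y-\mathbb EY\|_q\lesssim\sqrt q\,\|(\sum_j(Y-Y^{(j)})^2)^{1/2}\|_q$.

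In Steps 1–4 the weights are $\hat\theta\in[0,\bar v]^N$, and we omit them from $R$ and $F$. They are $\mathcal F$-measurable and independent of $n$.

*Step 1: linearization.* For a model $f$, define

$$\lambda_j(a;f):=\hat\theta_j+\sum_kd_{jk}\,\partial_uf_k(z_k(a;f))\,\lambda_k(a;f),\qquad\Lambda_j(f):=\bar v+\sum_kd_{jk}\,\ell_k(f)\Lambda_k(f).$$

Then $|\lambda_j(a;f)|\le\Lambda_j(f)$, and $\Lambda_j(f)$ depends only on the $f_k$ with $k>j$. Put

$$\mathcal D_f(a;h):=\sum_j\lambda_j(a;f)\,h_j(z_j(a;f)),\qquad\Phi_f(h):=\max_a\{R(a;f)+\mathcal D_f(a;h)\}.$$

The functional $\Phi_f$ is convex, and $\Phi_f(0)=F(f)$.

Let $f'=f+h$ be another model, with $h$ bounded. For a function on $A_j\times\mathbb R$, write $|\cdot|_f$ for the supremum of its absolute value over $S_j(f)$. Define

$$\Delta_j:=\sum_id_{ij}\big(|h_i|_f+\ell_i(f')\Delta_i\big),\qquad Q(f,f'):=\sum_j\Lambda_j(f)\big(|\partial_uh_j|_f\,\Delta_j+\kappa_j(f')\Delta_j^2\big).$$

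We claim that

$$|F(f')-F(f)|\le\sum_j\Lambda_j(f)\|h_j\|_\infty,\tag{1}$$

$$|R(a;f')-R(a;f)-\mathcal D_f(a;h)|\le Q(f,f'),\qquad|F(f')-\Phi_f(h)|\le Q(f,f').\tag{2}$$

Fix $a$ and write $z_j=z_j(a;f)$, $\mu_j=m_j(a;f')-m_j(a;f)$ and $\chi_j=\sum_id_{ij}\mu_i$. We have $|\mu_j|\le\|h_j\|_\infty+\ell_j(f)|\chi_j|$. Unrolling this recursion gives $\bar v\sum_j|\mu_j|\le\sum_j\Lambda_j(f)\|h_j\|_\infty$, which proves (1).

We also have $|\mu_j|\le|h_j|_f+\ell_j(f')|\chi_j|$, so $|\chi_j|\le\Delta_j$ by induction. Taylor's formula for $f'_j$ at $z_j$ gives

$$\mu_j-\partial_uf_j(z_j)\chi_j=h_j(z_j)+r_j,\qquad|r_j|\le|\partial_uh_j|_f\,\Delta_j+\kappa_j(f')\Delta_j^2.$$

Multiply by $\lambda_j(a;f)$ and sum over $j$. By the recursion for $\lambda_j$, the left-hand sides add up to $\sum_j\hat\theta_j\mu_j$. This proves the first inequality in (2). Maximizing over $a$ gives the second.

*Step 2: a rotated model.* Let $\xi$ be a copy of $g$, independent of everything else. Set

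$$\eta:=1-\sqrt{1-4\varepsilon^2}\le4\varepsilon^2,\qquad n':=n-\eta g+2\varepsilon\xi.$$

The pairs $(n_j,n'_j)$ are independent across $j$, both unconditionally and given $\mathcal F$. Unconditionally, each pair is exchangeable. Moreover, $n'_j-n_j$ is distributed as $g_j$ times a constant that is at most $3\varepsilon$. We claim that

$$\|\mathbf 1_GQ(\hat n,n)\|_p+\|\mathbf 1_GQ(\hat n,n')\|_p+\|Q(n,n')\|_p\lesssim p\,W\varepsilon^2.\tag{3}$$

Independence and backward induction give $\|\Lambda_j(n)\|_p\le\bar\Lambda_j$. By Jensen's inequality, $\ell_k(\hat n)\le\mathbb E[\ell_k(n)\mid\mathcal F]$. Since $\Lambda_j$ is a positive combination of products of slopes of distinct sub-campaigns, conditional independence gives $\Lambda_j(\hat n)\le\mathbb E[\Lambda_j(n)\mid\mathcal F]$. Therefore, if each $\Pi_k\ge0$ is a function of $(n_k,\xi_k)$,

$$\mathbb E\Big[\Lambda_j(\hat n)^p\prod_{k\le j}\mathbb E[\Pi_k\mid\mathcal F]\Big]\le\mathbb E\Big[\Lambda_j(n)^p\prod_{k\le j}\Pi_k\Big]\le\bar\Lambda_j^p\prod_{k\le j}\mathbb E\Pi_k.\tag{4}$$

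On $G$, apply (T1) conditionally on $\mathcal F$ to $\pm e_i$ and $\pm\varepsilon\xi_i$, indexed by $S_i(\hat n)\times\{\pm1\}$. Condition 2 of Definition 1 yields $\mathbb E[|e_i|_{\hat n}\mid\mathcal F]\le\varepsilon s_0$. Condition 3 is the analogous bound for $\partial_ue_i$. For a large absolute constant $c$, put

$$Y_i:=c\sqrt p\,\varepsilon s_0+\|n'_i-n_i\|_\infty,\qquad Y'_i:=c\sqrt p\,\varepsilon s_1+\|\partial_u(n'_i-n_i)\|_\infty.$$

By (T2), $\|Y_i\|_{2p}\lesssim\sqrt p\,\varepsilon s_0$ and $\|Y'_i\|_{2p}\lesssim\sqrt p\,\varepsilon s_1$. Now let $f'\in\{n,n'\}$ and $h=f'-\hat n$. On $G$, for $2\le q\le2p$, (T2) and Minkowski's inequality give

$$\mathbb E[|h_i|_{\hat n}^q\mid\mathcal F]\le\mathbb E[(2Y_i)^q\mid\mathcal F],\qquad\mathbb E[|\partial_uh_i|_{\hat n}^q\mid\mathcal F]\le\mathbb E[(2Y'_i)^q\mid\mathcal F].\tag{5}$$

The quantity $\Delta_j$ is the sum, over paths $i\to k_1\to\dots\to k_r\to j$ with $r\ge0$, of $|h_i|_{\hat n}\,\ell_{k_1}(f')\cdots\ell_{k_r}(f')$. Likewise, $P_j$ is the sum of $L_{k_1}\cdots L_{k_r}$ over these paths. Apply Minkowski's inequality over the paths. For each path, factor the conditional expectation over its distinct vertices, and then use (5) and (4). This gives

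$$\big\|\mathbf 1_G\Lambda_j(\hat n)\,|\partial_uh_j|_{\hat n}\,\Delta_j\big\|_p\lesssim p\,\varepsilon^2s_0s_1\bar\Lambda_jP_j,$$

$$\big\|\mathbf 1_G\big(\Lambda_j(\hat n)\kappa_j(f')\big)^{1/2}\Delta_j\big\|_{2p}\lesssim\sqrt p\,\varepsilon s_0(\bar\Lambda_jH_j)^{1/2}P_j.$$

Squaring the second bound and summing both over $j$ controls the first two terms of (3). For the third term, $h=n'-n$ satisfies $|h_i|_n\le Y_i$ and $|\partial_uh_i|_n\le Y'_i$ surely. The same path computation applies, using only the second inequality in (4).

*Step 3: exchangeable pairs.* Let $(X_j,X'_j)$, $j\le N$, be independent pairs, each of them exchangeable. Suppose that

$$|\Psi(x)-\Psi(\tilde x)|\le c_j(x)\,\varrho_j(x_j,\tilde x_j)$$

whenever $x$ and $\tilde x$ differ only in coordinate $j$. Here $\varrho_j$ is symmetric and $c_j(x)$ does not depend on $x_j$. We claim that

$$\|\Psi(X')-\Psi(X)\|_p\lesssim\sqrt p\,\Big(\sum_j\|c_j(X)\|_p^2\,\|\varrho_j(X_j,X'_j)\|_p^2\Big)^{1/2},\tag{6}$$

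and that the difference has mean zero when the right-hand side is finite.

To see this, swap the two members of each pair according to an independent uniform sign. The joint law does not change. Given the original pairs, the difference is an odd function of the signs, so its conditional mean is zero. Flipping sign $j$ changes it by at most $(c_j(X)+c_j(X'))\varrho_j(X_j,X'_j)$, evaluated at the swapped pairs. Apply (T3) conditionally, then Minkowski's inequality in $L^{p/2}$, and finally the independence of $c_j$ from the $j$-th pair. This proves (6).

Now condition on $\hat\theta$ and take $\Psi=F$. By (1), the variable $I:=F(n')-F(n)$ satisfies

$$\mathbb EI=0,\qquad\|I\|_p\lesssim p\,s_0V\varepsilon.\tag{7}$$

*Step 4: the conditional bias.* Write $\Phi=\Phi_{\hat n}$ and define

$$T:=\mathbb E[\Phi(e)\mid\mathcal F]-\Phi(0).$$

By convexity, $T\ge0$. We show that

$$\mathbb E[T\mathbf 1_G]\lesssim W\varepsilon^2,\qquad\|T\mathbf 1_G\|_p\lesssim p\,(W\varepsilon^2+s_0V\varepsilon).\tag{8}$$

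Condition on $\mathcal F$ and suppose that $G$ holds. An increment $\mathcal D_{\hat n}(a;e)-\mathcal D_{\hat n}(a';e)$ is a sum over $j$ of independent terms $\alpha e_j(z)+\beta e_j(z')$, with $z,z'\in S_j(\hat n)$. By condition 2, its variance is at most that of the same increment with $\varepsilon\xi$ in place of $e$.

It follows that the increment variances of $\mathcal D_{\hat n}(\cdot\,;e+2\varepsilon\xi)$ are at least five times those of $\mathcal D_{\hat n}(\cdot\,;e)$. In particular, they dominate those of $\mathcal D_{\hat n}(\cdot\,;2e)$. Convexity and (T1) give

$$T\le\mathbb E[\Phi(2e)-\Phi(e)\mid\mathcal F]\le\mathbb E[\Phi(e+2\varepsilon\xi)-\Phi(e)\mid\mathcal F].$$

Since $e+2\varepsilon\xi=(n'-\hat n)+\eta g$, inequality (2) implies that, on $G$,

$$T\le\mathbb E[I+\Omega\mid\mathcal F],\qquad\Omega:=Q(\hat n,n)+Q(\hat n,n')+\eta\sum_j\Lambda_j(\hat n)\|g_j\|_\infty.\tag{9}$$

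By (3), (4) and (T2), $\|\mathbf 1_G\Omega\|_p\lesssim pW\varepsilon^2$. Together with (7), this proves the second bound in (8).

For the first bound we must control $\mathbb E[I\mathbf 1_G]$, since $G$ may depend on $n$. Let $\bar I:=\mathbb E_\xi I$, where only $\xi$ is integrated out. By (2) and Jensen's inequality for $\Phi_n$,

$$\bar I\ge\Phi_n(-\eta g)-\Phi_n(0)-\mathbb E_\xi Q(n,n')\ge-\eta\sum_j\Lambda_j(n)\|g_j\|_\infty-\mathbb E_\xi Q(n,n').$$

Using (3) at $p=2$, the negative part of $\bar I$ therefore satisfies $\mathbb E\bar I_-\lesssim W\varepsilon^2$. Since $\mathbb E\bar I=0$,

$$\mathbb E[I\mathbf 1_G]=\mathbb E[\bar I\mathbf 1_G]\le\mathbb E\bar I_+=\mathbb E\bar I_-\lesssim W\varepsilon^2.$$

Multiplying (9) by $\mathbf 1_G$ and taking expectations completes the proof of (8).

*Step 5: the estimated rates.* For $k\in\{1,2\}$, let $J_k:=F(n,\theta+k(\hat\theta-\theta))-F(n,\theta)$. We show that

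$$0\le\mathbb EJ_k\lesssim B_\tau,\qquad\|J_k\|_p\lesssim B_\tau+pU_\tau.\tag{10}$$

Condition on $n$, and put $\Psi:=F(n,\cdot)$ and $\bar m_j:=\max_a|m_j(a;n)|$. The function $\Psi$ is convex on $\mathbb R^N$ and is $\bar m_j$-Lipschitz in coordinate $j$. Write $|\bar m|:=(\sum_j\bar m_j^2)^{1/2}$.

Given $(v,w)$, the estimate $\hat\theta_j$ is unbiased. Changing one of its $2\tau$ ratios changes it by at most $\bar v/\tau$. The bounded differences inequality [5] gives

$$\|J_k-\mathbb E[J_k\mid v,w]\|_p\lesssim\sqrt{p/\tau}\ \bar v\,|\bar m|.\tag{11}$$

A centered variable bounded by $b$ is dominated, in the convex order, by $b$ times a uniform sign. By Jensen's inequality, the latter is dominated by $\mathcal N(0,\pi b^2/2)$. Apply this to the Doob martingale differences of each $k(\hat\theta_j-\theta_j)$, from the last to the first. We obtain

$$0\le\mathbb E[J_k\mid v,w]\le\mathbb E[\Psi(\theta+\zeta)-\Psi(\theta)\mid\theta],\tag{12}$$

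where the $\zeta_j$ are independent $\mathcal N(0,\omega^2)$ variables, independent of $\theta$, and $\omega^2=\pi k^2\bar v^2/\tau$. The lower bound in (12) is Jensen's inequality.

Let $\varphi_j$ be the density of $\theta_j$. Make one Metropolis step independently in each coordinate: set $\theta'_j=\theta_j+\zeta_j$ with probability $\min\{1,\varphi_j(\theta_j+\zeta_j)/\varphi_j(\theta_j)\}$, and $\theta'_j=\theta_j$ otherwise. By detailed balance, $(\theta_j,\theta'_j)$ is exchangeable. Step 3 shows that $\Psi(\theta')-\Psi(\theta)$ is centered and has $L^p$ norm $\lesssim p\,\omega|\bar m|$.

The remaining part satisfies

$$|\Psi(\theta+\zeta)-\Psi(\theta')|\le\sum_j\bar m_j|\zeta_j|\,\mathbf 1\{\text{step }j\text{ is rejected}\}.$$

Given $\zeta_j=s$, the rejection probability is $\int(\varphi_j(x)-\varphi_j(x+s))_+\,dx\le\rho|s|$. The sum thus has mean at most $\rho\omega^2\sum_j\bar m_j$. Its terms are independent and bounded by $\bar m_j|\zeta_j|$, hence sub-Gaussian. Its deviation from the mean therefore has $L^p$ norm $\lesssim\sqrt p\,\omega|\bar m|$.

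Combining these bounds with (11) and (12), and integrating over $n$ with Minkowski's inequality, proves (10).

For the two variants stated after the theorem, note first that $J_k=0$ if $\hat\theta=\theta$. Without a density, the bound $|J_k|\le k\sum_j\bar m_j|\hat\theta_j-\theta_j|$ gives $\|J_k\|_p\lesssim\sqrt{p/\tau}\,\bar v\sum_jM_j$. The density is used nowhere else.

*Step 6: conclusion.* Let $r:=F(n,\hat\theta)-R(\hat a;n,\hat\theta)$. Since the revenue is linear in the weights,

$$R(\hat a;n,\theta)=2R(\hat a;n,\hat\theta)-R(\hat a;n,2\hat\theta-\theta)\ge2F(n,\hat\theta)-2r-F(n,2\hat\theta-\theta).$$

It follows that

$$0\le\mathcal L_\tau\le2r+(J_2-2J_1),\qquad E_\tau=F(n,\hat\theta)-F(\hat n,\hat\theta)-J_1.\tag{13}$$

By convexity, $J_2-2J_1\ge0$. Hence $\mathbb E[(J_2-2J_1)\mathbf 1_G]\le\mathbb EJ_2\lesssim B_\tau$.

Put $X:=\Phi(e)-\mathbb E[\Phi(e)\mid\mathcal F]$ and $X':=\mathcal D_{\hat n}(\hat a;e)$. Both are centered given $\mathcal F$. On $G$, every $\mathcal D_{\hat n}(a;e)$ has conditional variance at most $\sigma^2\sum_j\Lambda_j(\hat n)^2$. Thus (T2) and (4) give $\|X\mathbf 1_G\|_p+\|X'\mathbf 1_G\|_p\lesssim\sqrt p\,V\sigma$. By (2),

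$$|F(n,\hat\theta)-F(\hat n,\hat\theta)-T-X|\le Q(\hat n,n),\qquad r\le T+X-X'+2Q(\hat n,n).\tag{14}$$

Insert (14) into (13), multiply by $\mathbf 1_G$ and take expectations. In the bound on the loss, $X$ and $X'$ contribute zero because $G\in\mathcal F$. Part (a) follows from (3), (8) and (10).

The same inequalities give $\mathbf 1_G\max\{\mathcal L_\tau,|E_\tau|\}\le2T\mathbf 1_G+\Xi$ for some $\Xi\ge0$ with $\|\Xi\|_p\lesssim p(B_\tau+U_\tau)$. By Markov's inequality, $\Xi\le3\|\Xi\|_p$ except with probability $3^{-p}\le\delta/2$. For $T\mathbf 1_G$, apply Markov's inequality at level $\delta/2$ to whichever moment bound in (8) gives the smaller threshold. This proves (b). □

It remains to relate $\varepsilon$ to the posterior standard deviation used in [11], and to the number of days. Let $A_j=[0,1]^2$ and

$$g_j(x,y,u)=\gamma_j(x,y,\psi(u)),$$

where $\psi:\mathbb R\to[0,1]$ is a nonconstant saturation with two bounded continuous derivatives. The $\gamma_j$ are independent centered GPs on the unit cube. The third coordinate is omitted when $C_j$ has no incoming edge. Let $\hat\sigma$ be the largest posterior standard deviation of the $\gamma_j$ on their cubes.

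**Theorem 5.3.** *In this setting, let Assumptions 2 and 3 hold and fix $\nu>2$. Let the $\gamma_j$ have a fixed Matérn kernel of smoothness $\nu$, or a fixed squared exponential kernel. Then Assumption 1 holds. For every $c_0>0$, there is a constant $c$, depending only on the kernel, $\nu$, $\psi$, the noise variance and $c_0$, such that:*

*(a) If $\hat\sigma\le\sigma\le1/2$, the dataset is $(\varepsilon,\sigma)$-accurate with $\varepsilon^2=c\,\sigma^{2-2/\nu}\ln(1/\sigma)$.*

*(b) Let $\tau\ge c$ and $r=\tau^{-1/(2\nu+3)}$. If, for every $j$, each subcube of side $r$ contains at least $c_0\tau r^3$ recorded inputs of $\gamma_j$, then $\hat\sigma\le c\,\tau^{-\nu/(2\nu+3)}$.*

For a bounded family of campaigns and sufficiently small $\sigma$, Theorems 5.2 and 5.3 give

$$\mathbb E[\mathcal L_\tau\mathbf 1\{\hat\sigma\le\sigma\}]=O\big(N\sigma^{2-2/\nu}\ln(1/\sigma)+N/\tau\big).$$

The exponent of $\sigma$ exceeds one for every $\nu>2$. The bound on $|E_\tau|$ has the additional term $O(\sqrt N\sigma+\sqrt{N/\tau})$. Restricted to the coverage event in (b), the expected loss is

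$$O\big(N\,\tau^{-(2\nu-2)/(2\nu+3)}\ln\tau\big).$$

For the squared exponential kernel, which is used in the experiments of [11], $\nu$ is arbitrary. The two exponents can then be brought arbitrarily close to $2$ and $-1$.

PROOF. These kernels give sample paths that are $C^2$ on the cube, which implies Assumption 1. We use the standard local polynomial argument of scattered data approximation [18]. Constants in $O(\cdot)$ may depend on the parameters listed in the statement.

Fix $j$. Let $d\in\{2,3\}$ be the dimension of its cube, $z_t$ its recorded inputs and $\varsigma^2$ the noise variance. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel on $\mathbb R^d$. The posterior standard deviation of a bounded linear functional on $\mathcal H$ equals its supremum over

$$\mathcal K:=\Big\{f\in\mathcal H:\ \|f\|_{\mathcal H}^2+\varsigma^{-2}\sum_tf(z_t)^2\le1\Big\}.$$

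Indeed, the quadratic form defining $\mathcal K$ is the posterior precision. For both kernels, $\mathcal K$ is bounded in the Sobolev space of order $\nu+d/2$.

Take $f\in\mathcal K$ and $h\in(0,1]$, and split the Fourier transform of $f$ at frequency $1/h$. By Cauchy–Schwarz, the high-frequency part is uniformly $O(h^\nu)$ and its gradient is $O(h^{\nu-1})$. The derivatives of order $k=\lfloor\nu\rfloor+1$ of the low-frequency part are $O(h^{\nu-k})$. Taylor's formula therefore gives, on any subcube of side $h$, a polynomial $q$ of degree less than $k$ with

$$|f-q|=O(h^\nu),\qquad|\nabla f-\nabla q|=O(h^{\nu-1}),\qquad\sup|\nabla q|=O(h^{-1}\sup|q|).\tag{15}$$

The last estimate follows from scaling and the equivalence of norms on polynomials of bounded degree.

(a) On the cube, $|f|\le\sigma$. Taking $h=\sigma^{1/\nu}$ in (15) gives $|\nabla f|\le\sigma_1$ for all $f\in\mathcal K$, where $\sigma_1$ is a constant multiple of $\sigma^{1-1/\nu}$. Write

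$$\alpha f(z)+\beta f(z')=\tfrac{\alpha+\beta}2\big(f(z)+f(z')\big)+\tfrac{\alpha-\beta}2\big(f(z)-f(z')\big).$$

The posterior variance of $\alpha\gamma_j(z)+\beta\gamma_j(z')$ is then at most

$$2(\alpha+\beta)^2\sigma^2+\tfrac12(\alpha-\beta)^2\sigma_1^2|z-z'|^2.$$

Its prior variance is a fixed positive multiple of $(\alpha+\beta)^2(1+\varkappa)+(\alpha-\beta)^2(1-\varkappa)$, where $\varkappa$ is the prior correlation of the two values. For both kernels, $\varkappa\ge0$, and on the cube $1-\varkappa$ is at least a positive constant times $|z-z'|^2$. Condition 2 of Definition 1 therefore holds with $\varepsilon=O(\sigma_1)$. Condition 1 holds by hypothesis.

Condition 3 is trivial when $d=2$. When $d=3$, $s_1$ is a positive constant determined by the kernel and $\psi$. For any fixed inputs, the prior process is the sum of the posterior error and an independent centered process. By Jensen's inequality, the error has conditional expected $C^2$ norm $O(1)$.

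Now take a grid of mesh $\sigma$, which has $O(\sigma^{-3})$ points. At each grid point, the derivative of the error in the third coordinate has standard deviation at most $\sigma_1$. The Gaussian maximal inequality bounds the expected supremum of its absolute value over the cube by $O(\sigma_1\sqrt{\ln(1/\sigma)}+\sigma)$. Multiplying by $\|\psi'\|_\infty$ gives condition 3.

(b) By the definition of $\mathcal K$, each subcube of side $r$ contains a recorded input at which $|f|=O((\tau r^3)^{-1/2})=O(r^\nu)$. Apply (15) with $h=mr$, where $m$ is a large constant integer and $\tau$ is large enough that $h\le1$. Every point of a subcube of side $h$ is within $\sqrt3\,r$ of such an input in the same subcube. Hence

$$\sup|q|\le O(h^\nu)+O(1/m)\sup|q|.$$

Choose $m$ so that the last coefficient is at most $1/2$. Then $|f|=O(r^\nu)$ throughout the cube. Taking the supremum over $\mathcal K$ proves (b). □

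## 6 CONCLUSIONS AND FUTURE WORKS

Under smooth, well-specified priors and a correct interdependence graph, the expected revenue lost by IDIL on accurate data is of second order in the relative posterior uncertainty. This remains true when the logs are collected adaptively. The first-order errors in its forecast add in quadrature across the sub-campaigns. On every DAG, both conclusions are tight for an instance with linear influence.

These guarantees average over the prior and are not worst-case bounds over response functions. We have not shown that the nonlinear terms of $W$, the terms due to the estimated rates, the Matérn exponent or the dependence on $\delta$ are optimal. Other open questions are to include the errors of the graph learning phase, and to treat influence indices that are not observed exactly.
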